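# Accelerated Low-Rank Matrix Learning under Restricted Strong Convexity: The Optimal Rate and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal algorithms with nonconvex low-rank regularizers scale well because each step needs only a few singular vectors. Momentum speeds them up in practice, but existing global guarantees show no such gain. We consider losses that are smooth and strongly convex on matrices of rank $O(\kappa r)$, with known constants whose ratio is $\kappa$. We give a randomized inexact proximal algorithm that starts from zero and matches the loss of the best rank-$r$ matrix, to relative accuracy $\epsilon$, in $O(\sqrt\kappa\log(1/\epsilon))$ iterations. Its iterates have rank $O(\kappa r)$, its output has rank at most $\lceil2\kappa r\rceil$, and each iteration runs the power method on $O(\sqrt\kappa\,r)$ vectors. No spectral gap or noise condition is needed. We also show that this wider block is the price of acceleration. If $\kappa$ is large and $\kappa r$ is at most the smaller dimension, every randomized algorithm needs $\Omega(\kappa r)$ gradient–vector products, even when the loss is strongly convex everywhere and its minimizer has rank $r$. Hence methods that use $O(r)$ products per iteration cannot be accelerated. For large $\kappa$ and sufficiently large dimensions, the proposed algorithm is optimal in gradient evaluations up to a constant, and in products up to logarithmic factors.

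## 1 Introduction

Many models in recommendation, multitask regression and imaging are fitted by minimizing a loss over matrices of small rank. This is NP-hard in general, so the rank is usually replaced by a penalty on the singular values. The nuclear norm is the convex choice. Nonconvex penalties, such as the minimax concave penalty (MCP) [2], shrink large singular values less and often fit better at a lower rank.

Yao, Kwok, Wang and Liu [1] made these penalties practical at scale. Their proximal operators discard small singular values, so the FaNCL algorithm of [1] replaces the full singular value decomposition (SVD) by the power method. Its momentum variant, FaNCL-acc, is much faster in experiments. However, the analysis gives both algorithms the same $O(1/T)$ bound on the squared step length, and does not bound the loss at the limit points. Two questions remain. Can momentum provably reach a globally good low-rank matrix in fewer iterations? Can it do so while computing only about as many singular vectors per iteration as the target rank?

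The usual setting for global guarantees is restricted strong convexity, with condition number $\kappa$. The output may have rank above $r$, and is compared with the best matrix of rank $r$. Hard thresholding takes $O(\kappa\log(1/\epsilon))$ iterations at rank $O(\kappa^2r)$ [3], [4]. Greedy and local search methods reach smaller ranks by re-optimizing the loss at each step [5], [6], [7]. Axiotis and Sviridenko [7] obtain rank $O(r(\kappa+\log(1/\epsilon)))$ and ask for an efficient algorithm with rank $O(\kappa r)$. For convex problems with a rank-$r$ solution, rank-$r$ SVDs give iteration counts linear in a condition number [8], [9].

Known results on acceleration are more limited. Momentum for hard thresholding is analyzed in [10], without a $\sqrt\kappa$ rate. The accelerated guarantees in [11], [12] are local. Lin and Xiao [13] accelerate the Lasso under restricted eigenvalue conditions, for vectors and with a penalty above the noise level. Conditional gradient sliding [14] needs convexity on the whole feasible set, and its bound on the number of singular vectors grows like $1/\epsilon$.

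In this paper, we answer the first question positively and the second negatively, under restricted strong convexity at rank $O(\kappa r)$. The main contributions are as follows.

1. **An accelerated global rate with low-rank iterates** (Theorem 3.5). With the power method run on $k\ge2r$ vectors, $O((\kappa r/k)\log(1/\epsilon))$ iterations suffice. This holds for $k$ up to order $\sqrt\kappa\,r$, where it gives $O(\sqrt\kappa\log(1/\epsilon))$.
2. **A lower bound on the work** (Theorem 4.1). For large $\kappa$, and $\kappa r$ at most the smaller dimension, every algorithm needs $\Omega(\kappa r)$ gradient–vector products, whatever the rank of its output. The tradeoff above is thus tight up to logarithmic factors.
3. **Control of inexactness without a spectral gap** (Propositions 3.1–3.3). A partial SVD of fixed relative accuracy satisfies the *exact* proximal inequality against every rank-$r$ matrix. A merging step removes the rank that momentum accumulates.

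Table 1 compares the guarantees. To our knowledge, no accelerated global rate was previously known in this setting.

**Table 1.** Guarantees for matching the best rank-$r$ matrix, with constants omitted.

| method | iterations | new singular vectors per iteration | re-optimization | output rank |
|---|---|---|---|---|
| hard thresholding [3] | $\kappa\log\frac1\epsilon$ | $\kappa^2r$ | no | $\kappa^2r$ |
| greedy [6] | $\kappa r\log\frac1\epsilon$ | 1 | yes | $\kappa r\log\frac1\epsilon$ |
| regularized local search [7] | polynomial | 1 | yes | $r(\kappa+\log\frac1\epsilon)$ |
| proposed, smallest block | $\kappa\log\frac1\epsilon$ | $r$ | no | $\kappa r$ |
| proposed, largest block | $\sqrt\kappa\log\frac1\epsilon$ | $\sqrt\kappa\,r$ | no | $\kappa r$ |

**Notation.** The variable is a real $m\times n$ matrix, with $m\ge n\ge r\ge1$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are padded with zeros, and $x_+=\max(x,0)$. The notation $\tilde O$ hides logarithmic factors. Proofs are collected in Appendix A.

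## 2 Background

### 2.1 Low-Rank Matrix Learning

We study the problem
$$\min_{\operatorname{rank}(X)\le r}f(X)\tag{1}$$
under the following assumption, at a level $R\ge r$ specified later.

**A1.** The loss $f$ is differentiable, and there are known constants $0<\alpha\le\beta$ such that, for all $X,Y$ of rank at most $R$,
$$\tfrac\alpha2\|X-Y\|^2\le f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\le\tfrac\beta2\|X-Y\|^2 .$$

Let $\kappa=\beta/\alpha$. By A1, problem (1) has a solution $X_*$. Put $f_*=f(X_*)$ and $\Delta=f(0)-f_*$. A matrix $X$ is *$\epsilon$-accurate* if $f(X)\le f_*+\epsilon\Delta$. We do not assume that $f$ is convex elsewhere, that $\nabla f(X_*)$ is small, or that $X_*$ is well conditioned.

### 2.2 A Nonconvex Low-Rank Regularizer

Up to scaling, MCP is the concave nondecreasing function $h_\tau(\sigma)=\tau^2-(\tau-\sigma)_+^2$ on $\sigma\ge0$. We let the matrix choose $\tau$. For real $\rho>0$, define
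$$\Phi_\rho(X)=\sup_{\tau\ge0}\Big\{\sum_ih_\tau(\sigma_i(X))-\rho\tau^2\Big\}.\tag{2}$$
This regularizer is known. For integer $\rho$, it comes from the convex envelope of Larsson and Olsson [16], and $\Phi_\rho+\|\cdot\|^2$ is the squared spectral $\rho$-support norm [17], [18]. We need the following elementary properties.

**Proposition 2.1.**

1. $0\le\Phi_\rho<\infty$, and $\Phi_\rho(X)=0$ if $\operatorname{rank}(X)\le\rho$.
2. $\Phi_\rho+\|\cdot\|^2$ is convex.
3. If the singular values of $X$ are $p_id_i$, with $d_i\ge0$, $p_i\in[0,1]$ and $\sum_ip_i\le\rho$, then $\Phi_\rho(X)+\|X\|^2\le\sum_ip_id_i^2$.
4. $s\,\Phi_s\le\rho\,\Phi_\rho$ for $s\ge\rho$.
5. $j(j-\rho)\,\sigma_j(X)^2\le\rho\,\Phi_\rho(X)$ for every integer $j>\rho$.

## 3 Proposed Algorithm

We build on the accelerated scheme of Auslender and Teboulle [15]. It takes long proximal steps on one sequence and averages them in another. Long steps amplify the error of a partial SVD, and averaging raises the rank. Sections 3.1–3.3 deal with the first difficulty and Section 3.4 with the second. Sections 3.5 and 3.6 give the algorithm and its rate.

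### 3.1 Thresholding the Singular Values

Each proximal step approximately minimizes a function
$$H(X)=\tfrac{\mu+\nu}2\|X\|^2+\tfrac\nu2\Phi_\rho(X)-\langle B,X\rangle,\qquad\mu,\nu>0.\tag{3}$$
As in [1], we first project $B$ onto a small subspace. Fix an integer $k>\rho$, and let $Q$ have at most $k$ orthonormal columns. Let $U\operatorname{Diag}(b)V^\top$ be the compact SVD of $Q^\top B$, and pad its singular values with zeros to get $b_1\ge\dots\ge b_k$.

If more than $\rho$ of the $b_i$ are nonzero, choose $\tau>0$ such that the weights
$$p_i=\min\{1,\ (b_i/\tau-\nu)_+/\mu\}$$
sum to $\rho$. Their sum is continuous, monotone and piecewise linear in $1/\tau$, so $\tau$ is found by sorting. Otherwise, set $\tau=0$, with $p_i=1$ if $b_i>0$ and $p_i=0$ if $b_i=0$. The step returns
$$Z=QU\operatorname{Diag}(z)V^\top,\qquad z_i=\frac{p_ib_i}{\mu p_i+\nu}=\min\Big\{\frac{(b_i-\nu\tau)_+}\mu,\ \frac{b_i}{\mu+\nu}\Big\}.\tag{4}$$
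This is MCP thresholding with a data-dependent threshold (compare [18]). No continuation schedule is needed.

### 3.2 Approximate SVD

For $\eta\in(0,1/7]$, we call $Q$ *$\eta$-good* for $B$ if the residual $E=B-QQ^\top B$ satisfies
$$E^\top E\preceq b_k^2\big((1+\eta)I-VV^\top\big).\tag{5}$$
An exact rank-$k$ SVD satisfies (5). The next result shows that the power method does too. It is a variant of the gap-free bounds in [19], [20].

**Proposition 3.1.** Let $\xi\in(0,1]$, let $\Omega\in\mathbb R^{m\times k}$ be standard Gaussian, and let $Q$ be an orthonormal basis of the range of $(BB^\top)^J\Omega$. If $J\ge\frac{63}\eta\ln\frac{4m}{\eta\xi}$, then $Q$ is $\eta$-good with probability at least $1-\xi$.

### 3.3 Inexact Proximal Step

The matrix $Z$ need not be close to the minimizer of $H$. However, the analysis only compares it with matrices of rank $r$. Taking $\rho$ slightly larger than $r$ absorbs both the truncation and the error of the power method.

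**Proposition 3.2.** Suppose that $Q$ is $\eta$-good and
$$(1+\eta)\Big(1+\frac{\mu\rho}{\nu k}\Big)^2r\le\rho<k.\tag{6}$$
Then $H(Z)+\frac\mu2\|Z-X\|^2\le H(X)$ for every $X$ of rank at most $r$.

There is no error term, so nothing accumulates under momentum. Condition (6) also sets the block size. Full acceleration takes $\mu/\nu$ of order $\sqrt\kappa$, and hence $k$ of order $\sqrt\kappa\,r$.

### 3.4 Keeping the Rank Low

Deleting small singular values can increase the loss to first order. We instead merge them in pairs, in the spirit of pipage rounding [21].

Fix an integer $j>\rho$. Let $W=\sum_i\sigma_iu_iv_i^\top$ have rank at most $j+2k-1$, and let $G$ be any matrix. For each $i\in\{j,\dots,j+k-1\}$ with $\sigma_{i+k}>0$, replace the terms $i$ and $i+k$ by the single term $(\sigma_i+\sigma_{i+k})u_lv_l^\top$. Here $l\in\{i,i+k\}$ is the index with the smaller value of $u_l^\top Gv_l$. Call the result $\operatorname{Merge}(W,G)$.

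**Proposition 3.3.** The matrix $X=\operatorname{Merge}(W,G)$ has rank at most $j+k-1$, and
$$\langle G,X-W\rangle\le0,\qquad\Phi_\rho(X)\le\Phi_\rho(W),\qquad\|X-W\|^2\le\frac{2k\rho}{j(j-\rho)}\Phi_\rho(X).$$

A last step reduces the rank further. It is a deterministic counterpart of the sparsification in [22]. For a compact SVD $X=\sum_i\sigma_iu_iv_i^\top$, put $y_i=\sigma_i-u_i^\top\nabla f(X)v_i/\beta$. Let $\operatorname{Round}_s(X)$ be the sum of $y_iu_iv_i^\top$ over the $s$ largest values of $|y_i|$, or over all $i$ if there are fewer.

**Proposition 3.4.** Under A1, if $\operatorname{rank}(X)\le R$, then $f(\operatorname{Round}_s(X))\le f(X)+\frac\beta2\Phi_s(X)$.

### 3.5 The Complete Procedure

The user chooses a rank slack $\delta\in(0,1]$ and a block size $k$. The other parameters are
$$\eta=\frac\delta7,\qquad a=\frac\alpha{1+\eta},\qquad\rho=(1+\eta)^3r,\qquad K=\frac\beta{\eta a},$$
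$$\theta=\frac k{4K\rho},\qquad\mu=4\beta\theta^2,\qquad\nu=\theta a,\qquad j=\lceil6.5K\rho\rceil,\qquad s=\lceil(1+\delta)\kappa r\rceil.$$

> **Algorithm 1** (accelerated thresholding with merging).
>
> 1. Set $X_0=Z_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - $Y_t=(1-\theta)X_t+\theta Z_t$ and $G_t=\nabla f(Y_t)$;
>    - $B_t=(1-\theta)\mu Z_t+\theta\big((a+\mu)Y_t-G_t\big)$;
>    - obtain $Q_t$ by $J$ power iterations on $B_t$, from $k$ fresh Gaussian vectors;
>    - obtain $Z_{t+1}$ from (4);
>    - $W_t=(1-\theta)X_t+\theta Z_{t+1}$ and $X_{t+1}=\operatorname{Merge}(W_t,G_t)$.
> 3. Let $\bar X$ minimize $F=f+\frac a{2(1+\eta)}\Phi_\rho$ over $X_1,\dots,X_T$.
> 4. Return $\hat X=\operatorname{Round}_s(\bar X)$.

The iterates are stored in factored form, and $B_t$ is never formed. An iteration evaluates $f$ once and multiplies $G_t$ or $G_t^\top$ by at most $(2J+1)k$ vectors, in $2J+1$ parallel batches.

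### 3.6 Convergence Analysis

**Theorem 3.5.** Let $\delta,\epsilon,\xi\in(0,1]$, and suppose that A1 holds with $R=100\kappa r/\delta$. Let $k$ be an integer with $2r\le k\le5r\sqrt{\kappa/\delta}$. Run Algorithm 1 with
$$T=\Big\lceil\frac Rk\ln\frac2\epsilon\Big\rceil,\qquad J=\Big\lceil\frac{63}\eta\ln\frac{4mT}{\eta\xi}\Big\rceil .$$
Then $X_t,Y_t,Z_t,W_t$ all have rank at most $R$, and $\operatorname{rank}(\hat X)\le\lceil(1+\delta)\kappa r\rceil$. With probability at least $1-\xi$, the output $\hat X$ is $\epsilon$-accurate.

Taking $\delta=1$ and $k=\lfloor5r\sqrt\kappa\rfloor$ gives the following.

**Corollary 3.6.** Suppose that A1 holds with $R=100\kappa r$. With probability at least $1-\xi$, Algorithm 1 finds an $\epsilon$-accurate matrix of rank at most $\lceil2\kappa r\rceil$. It evaluates the gradient at $O(\sqrt\kappa\log\frac2\epsilon)$ points and uses $O(\kappa r\log\frac2\epsilon\,\log\frac{2mT}\xi)$ gradient–vector products in total.

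Apart from access to $f$, the algorithm needs $O((m+n)R)$ space and $O((m+n)R(R+Jk))$ operations per iteration. We assume exact arithmetic, including exact SVDs of factored low-rank matrices.

## 4 Lower Bounds

Let $\mathcal F$ be the class of losses that satisfy A1 for all $X,Y$, with the given $\alpha,\beta$. A *full query* at $X$ returns $f(X)$ and $\nabla f(X)$. A *product query* returns $f(X)$ and one product $\nabla f(X)v$ or $\nabla f(X)^\top u$. Algorithms may be adaptive and randomized, may use unlimited computation, and may query matrices of any rank and norm.

### 4.1 Gradient–Vector Products

**Theorem 4.1.** There is an absolute constant $c>0$ such that the following holds whenever $\kappa\ge1/c$ and $n\ge1/c$. For every algorithm making at most $c\min\{\kappa r,n\}$ product queries, there is an $f\in\mathcal F$ such that

- the unconstrained minimizer of $f$ has rank at most $r$; and
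- with probability at least $3/4$, the output is not $\frac12$-accurate, whatever its rank.

Let $\kappa r\le n$. A method making $q$ product queries per iteration then needs $\Omega(\kappa r/q)$ iterations. With $q=O(r)$, no momentum scheme takes fewer than order $\kappa$ iterations in the worst case. This covers FaNCL-acc whenever it uses blocks of size $O(r)$ and a bounded number of power iterations per step. Finishing in $O(\sqrt\kappa)$ iterations requires $q=\Omega(\sqrt\kappa\,r)$, which Corollary 3.6 attains up to a logarithmic factor.

Lower bounds on matrix–vector products are known for approximating a fixed matrix [23], [24], which corresponds to $\kappa=1$. Theorem 4.1 instead concerns the dependence on $\kappa$. The hard loss has a gradient spread over order $\kappa r$ directions. It reveals nothing about which of them matter until a query is well correlated with the minimizer.

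### 4.2 Gradient Evaluations and Rank

Blocks wider than order $\sqrt\kappa\,r$ cannot improve the rate. This is the classical bound of Nemirovski and Yudin [25]. We include a short proof for randomized algorithms, following the Krylov reduction of [26].

**Proposition 4.2.** Let $\kappa>1$ and $m\ge8(T+2)^3$. For every algorithm making $T$ full queries, there is a quadratic $f\in\mathcal F$ with a rank-one minimizer such that, with probability at least $3/4$,
$$f(\hat X)-f_*\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T+2}\Delta .$$

The speed of Algorithm 1 also costs essentially nothing in output rank. A conditional hardness result of this kind for sparse least squares appears in [27].

**Proposition 4.3.** Let $\delta\in(0,1)$, $r\le s\le(1-\delta)\kappa r$ and $n\ge108\kappa^2r/\delta^2$. For every algorithm that makes $N$ full queries and returns a matrix of rank at most $s$, there is an $f\in\mathcal F$ on which the output is $\frac\delta2$-accurate with probability at most $(N+1)e^{-\delta^2n/(288\kappa^2)}$.

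## 5 Applications

### 5.1 Weighted Matrix Completion

In recommendation from implicit feedback, unobserved entries are treated as zeros with a small weight. With data $O$ observed on a set $\mathcal I$, the loss is
$$f(X)=\frac\beta2\sum_{(i,l)\in\mathcal I}(X_{il}-O_{il})^2+\frac\alpha2\sum_{(i,l)\notin\mathcal I}X_{il}^2 .$$
It satisfies A1 at every rank, for any data and any observation pattern.

The gradient at $Y_t$ is $\alpha Y_t$ plus a matrix supported on $\mathcal I$, so it has the sparse plus low-rank form used in [1]. Since $X_{t+1}-(1-\theta)X_t$ has rank at most $3k$, the entries on $\mathcal I$ are updated in $O(k|\mathcal I|)$ time. Corollary 3.6 thus takes $\tilde O(\sqrt\kappa)$ passes over the data and $\tilde O(\kappa r|\mathcal I|+\kappa^{5/2}r^2(m+n))$ time.

### 5.2 Matrix Regression

Let $f(X)=\frac12\|\mathcal A(X)-y\|^2$, where $\mathcal A$ is linear and $\alpha\|X\|^2\le\|\mathcal A(X)\|^2\le\beta\|X\|^2$ for all $X$ of rank at most $200\kappa r$. Corollary 3.6 applies to every $y$.

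If $y=\mathcal A(M)$ with $\operatorname{rank}(M)\le r$, an $\epsilon$-accurate output satisfies $\|\hat X-M\|^2\le\kappa\epsilon\|M\|^2$. Truncating $\hat X$ to rank $r$ at most doubles the distance. So $M$ is recovered at the accelerated rate, regardless of its singular values.

### 5.3 Sparse Learning

**Corollary 5.1.** Let $\delta,\epsilon\in(0,1]$. Suppose that a differentiable $g:\mathbb R^n\to\mathbb R$ satisfies the inequalities of A1 on vectors with at most $100\kappa r/\delta$ nonzero entries, and let $g_*$ be its minimum over $r$-sparse vectors. A deterministic algorithm finds a $\lceil(1+\delta)\kappa r\rceil$-sparse $x$ with $g(x)\le g_*+\epsilon(g(0)-g_*)$, using $O(\sqrt{\kappa/\delta}\log\frac2\epsilon)$ evaluations of $g$ and $\nabla g$.

For comparison, the iteration bound for regularized hard thresholding [7] at sparsity $O(\kappa r)$ is linear in $\kappa$.

## 6 Conclusion

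Under restricted strong convexity at rank $O(\kappa r)$, low-rank learning with a nonconvex regularizer admits the same accelerated rate as convex optimization, using only low-rank iterates and the power method. Acceleration reduces the number of iterations to order $\sqrt\kappa$. The total number of gradient–vector products must remain of order $\kappa r$ in the worst case, so the blocks have to widen.

Some limitations remain. The bounds on products differ by logarithmic factors, and the hard loss in Theorem 4.1 is not quadratic. The algorithm needs $\alpha$ and $\beta$, its constants are not optimized, and we have not tested it empirically. Finally, A1 excludes unweighted matrix completion and robust PCA, which need incoherence assumptions.

## Appendix A: Proofs

### A.1 Proposition 2.1

Part 1 follows from $h_0=0$ and $h_\tau(\sigma)\le\min\{2\tau\sigma,\tau^2\}$.

Let $g_\tau(\sigma)=h_\tau(\sigma)+\sigma^2=2\tau\sigma+(\sigma-\tau)_+^2$. This function is convex and nondecreasing, so $\sum_ig_\tau(\sigma_i(X))$ is convex in $X$ [29]. Subtracting $\rho\tau^2$ and taking the supremum gives part 2.

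Since $g_\tau(0)=0$, convexity gives $g_\tau(p_id_i)\le p_ig_\tau(d_i)\le p_i(d_i^2+\tau^2)$. Summing gives part 3.

For part 4, let $\lambda=s/\rho\ge1$. Then $\lambda h_\tau\le h_{\lambda\tau}$, because both sides vanish at zero and their derivatives satisfy $2\lambda(\tau-\sigma)_+\le2(\lambda\tau-\sigma)_+$. Hence
$$\lambda\Big(\sum_ih_\tau(\sigma_i)-s\tau^2\Big)\le\sum_ih_{\lambda\tau}(\sigma_i)-\rho(\lambda\tau)^2\le\Phi_\rho(X).$$

For part 5, take $\tau=j\sigma_j/\rho\ge\sigma_j$ in (2). This gives $\Phi_\rho(X)\ge j(2\tau\sigma_j-\sigma_j^2)-\rho\tau^2=j(j-\rho)\sigma_j^2/\rho$. ∎

### A.2 Proposition 3.1

If $\operatorname{rank}(B)\le k$, then $E=0$ almost surely and (5) holds. Otherwise, write $s_i=\sigma_i(B)$ and scale so that $s_{k+1}=1$. Work in a basis of left singular vectors of $B$. Split $\operatorname{Diag}(s_1,\dots,s_m)$ and $\Omega$ after row $k$ into $S_1,S_2$ and $\Omega_1,\Omega_2$. Then $S_1\succeq I$ and $S_2\preceq I$.

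Put $\Gamma=\Omega_2\Omega_1^{-1}$ and $M=S_2^{2J}\Gamma S_1^{-2J}$. The range of $Q$ consists of the vectors $(x,Mx)$. Its orthogonal complement consists of the vectors $(-M^\top y,y)$.

By Markov's inequality, $\|\Omega_2\|^2\le2m^2/\xi$ with probability at least $1-\xi/2$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$ for a standard Gaussian $g$, and $\Pr(|g|\le x)\le x$. So all these norms are at most $2k/\xi$ with probability at least $1-\xi/2$. On both events, $\|\Gamma\|_2\le3(m/\xi)^3$.

Let $\zeta=\eta/20$. Since $\ln(1+\zeta)\ge\eta/21$, the choice of $J$ gives $\|\Gamma\|_2(1+\zeta)^{1-2J}\le\zeta$.

Call an index *high* if $s_i>1+\zeta$, and *low* if $s_i<1/(1+\zeta)$. Let $p$ be a unit vector orthogonal to the range of $Q$. Let $q=(x,Mx)$ satisfy $\|B^\top q\|=1$, so that $\|x\|\le1$. The formula for $M$ gives
$$\|(s_ip_i)_{i\text{ high}}\|\le\zeta,\qquad\|(q_i)_{i\text{ low}}\|\le\zeta .$$
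Therefore $\|B^\top p\|\le1+2\zeta$ and $\|q\|\le1+2\zeta$. These bounds hold for all such $p,q$, so
$$\|E\|_2\le1+2\zeta,\qquad b_k\ge1/(1+2\zeta).$$

As $p\perp q$, we have $p^\top BB^\top q=\sum_i(s_i^2-1)p_iq_i$. The high and low indices each contribute at most $\zeta$ in absolute value. The other indices satisfy $|s_i-1/s_i|\le2\zeta$, so they contribute at most $2\zeta\|p\|\|B^\top q\|=2\zeta$. The vectors $B^\top q$ are exactly the unit vectors in the range of $V$. Hence $\|EV\|_2\le4\zeta$.

For a unit vector $v$, put $w=\|(I-VV^\top)v\|$. Since $\zeta\le1/140$,
$$\|Ev\|/b_k\le(1+2\zeta)\big(4\zeta+(1+2\zeta)w\big)\le w+9\zeta .$$
The square of the right side is at most $w^2+20\zeta=v^\top((1+\eta)I-VV^\top)v$. This is (5). ∎

### A.3 Proposition 3.2

Put $d_i=b_i/(\mu p_i+\nu)$, so that $z_i=p_id_i$ and
$$D:=(B-\mu Z)/\nu=QU\operatorname{Diag}(d)V^\top+E/\nu .$$
Let $\Sigma=\sum_ip_id_i^2$. Since $Q^\top E=0$, we have $\langle D,Z\rangle=\Sigma$. By Proposition 2.1(3), $\Phi_\rho(Z)+\|Z\|^2\le\Sigma$.

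If $\operatorname{rank}(X)\le r$, then $\Phi_\rho(X)=0$, and
$$\begin{aligned}\tfrac2\nu\Big(H(X)-H(Z)-\tfrac\mu2\|X-Z\|^2\Big)&=\|X\|^2-\|Z\|^2-\Phi_\rho(Z)-2\langle D,X-Z\rangle\\&\ge\|X\|^2-2\langle D,X\rangle+\Sigma\\&\ge\Sigma-\sum_{i\le r}\sigma_i(D)^2,\end{aligned}$$
where the last step is the Eckart–Young theorem. It remains to show that this is nonnegative.

By construction, $d_i\le\tau$ if $p_i=0$, $d_i=\tau$ if $0<p_i<1$, and $d_i\ge\tau$ if $p_i=1$. Also $\tau^2\sum_ip_i=\rho\tau^2$. Thus
$$\Sigma=\rho\tau^2+\sum_i(d_i^2-\tau^2)_+ .$$

If $\tau=0$, then $b_k=0$ because $k>\rho$. If $\tau>0$, then $p_k\le\rho/k<1$, and so $b_k\le\tau(\nu+\mu\rho/k)$. In both cases,
$$b_k/\nu\le\omega:=\tau\Big(1+\frac{\mu\rho}{\nu k}\Big).$$
By (5) and $\omega\ge\tau$,
$$D^\top D=V\operatorname{Diag}(d_i^2)V^\top+E^\top E/\nu^2\preceq(1+\eta)\omega^2I+V\operatorname{Diag}\big((d_i^2-\tau^2)_+\big)V^\top .$$
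The $r$ largest eigenvalues of $D^\top D$ therefore sum to at most $r(1+\eta)\omega^2+\sum_i(d_i^2-\tau^2)_+$. By (6), this is at most $\Sigma$. ∎

### A.4 Proposition 3.3

Each term with index above $j+k-1$ belongs to a merged pair, which gives the rank bound. Each merge moves weight to the term with the smaller value of $u^\top Gv$, so $\langle G,X-W\rangle\le0$. The function $h_\tau$ is concave and vanishes at zero, so it is subadditive. This gives $\Phi_\rho(X)\le\Phi_\rho(W)$.

There are at most $k$ merges. Each changes two coefficients in the orthonormal system $\{u_iv_i^\top\}$ by at most $\sigma_j(W)$. Hence $\|X-W\|^2\le2k\sigma_j(W)^2$. Finally, $\sigma_j(W)\le\sigma_j(X)$, and Proposition 2.1(5) applies to $X$. ∎

### A.5 Proposition 3.4

Let $\mathcal S$ be the set of retained indices. Let $\tau$ be the $(s+1)$th largest $|y_i|$, or zero if there is none. The rounded matrix has rank at most $R$. By A1 and completing the square,
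$$\begin{aligned}\tfrac2\beta\big(f(\operatorname{Round}_s(X))-f(X)\big)&\le\sum_{i\notin\mathcal S}y_i^2-\sum_i(\sigma_i-y_i)^2\\&=\sum_i\big(w_i^2-(\sigma_i-y_i)^2\big)-s\tau^2,\end{aligned}$$
where $w_i=\min\{|y_i|,\tau\}$.

If $\sigma_i\ge\tau$, the $i$th summand is at most $\tau^2=h_\tau(\sigma_i)$. If $\sigma_i<\tau$, then $|\sigma_i-y_i|\ge|\sigma_i-w_i|$, and the summand is at most $2\sigma_iw_i-\sigma_i^2\le h_\tau(\sigma_i)$. So the right side is at most $\Phi_s(X)$. ∎

### A.6 Theorem 3.5

*Parameters and ranks.* Since $\eta\le1/7$ and $K=(1+\eta)\kappa/\eta$, we have
$$K\ge\max\{8,7\kappa/\delta\},\qquad K\rho\le12\kappa r/\delta,\qquad\rho<2r\le k\le2\rho\sqrt K .$$
Thus $\theta\le1/(2\sqrt K)\le1/2$ and $\mu\le\beta/K=\eta a$, so $a+\mu\le\alpha$. Moreover $\mu\rho/(\nu k)=\eta$, so (6) holds.

By induction, $\operatorname{rank}(Z_t)\le k$ and $\operatorname{rank}(X_t)\le j+k-1$. Hence $Y_t$ and $W_t$ have rank at most $j+2k-1\le88\kappa r/\delta\le R$.

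Apply Proposition 3.1 conditionally at each iteration, with failure probability $\xi/T$. With probability at least $1-\xi$, every $Q_t$ is $\eta$-good. We work on this event.

*One iteration.* Write $\Phi=\Phi_\rho$, drop the index $t$, and use the superscript $+$ for $t+1$. Define
$$L=f(X)-f_*+\tfrac a2\Phi(X)+\tfrac\mu2\|Z-X_*\|^2,$$
$$\psi(M)=f(Y)+\langle G,M-Y\rangle+\tfrac{a+\mu}2\|M-Y\|^2+\tfrac a2\Phi(M).$$
The function $\psi$ is convex by Proposition 2.1(2). By A1, $\psi(X)\le f(X)+\frac a2\Phi(X)$ and $\psi(X_*)\le f_*$.

Up to an additive constant, the function (3) with $B=B_t$ equals $\theta\psi(M)+(1-\theta)\frac\mu2\|M-Z\|^2$. Proposition 3.2 therefore gives
$$\theta\psi(Z^+)+(1-\theta)\tfrac\mu2\|Z^+-Z\|^2+\tfrac\mu2\|Z^+-X_*\|^2\le\theta f_*+(1-\theta)\tfrac\mu2\|Z-X_*\|^2.\tag{7}$$
Convexity of $\psi$ gives
$$\psi(W)\le(1-\theta)\big(f(X)+\tfrac a2\Phi(X)\big)+\theta\psi(Z^+).\tag{8}$$
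Next, use the upper bound in A1 for $X^+$ and $Y$, the first two inequalities of Proposition 3.3, and $\frac12\|X^+-Y\|^2\le\|W-Y\|^2+\|X^+-W\|^2$. These give
$$f(X^+)+\tfrac a2\Phi(X^+)\le\psi(W)+\beta\|W-Y\|^2+\beta\|X^+-W\|^2.\tag{9}$$
Since $W-Y=\theta(Z^+-Z)$,
$$\beta\|W-Y\|^2=\tfrac\mu4\|Z^+-Z\|^2\le(1-\theta)\tfrac\mu2\|Z^+-Z\|^2 .$$
Adding (7)–(9) yields
$$L^+\le(1-\theta)L+\beta\|X^+-W\|^2.\tag{10}$$

As $K\ge8$, we have $j(j-\rho)\ge41K^2\rho^2$. Proposition 3.3 and $k=4K\rho\theta$ now give
$$\beta\|X^+-W\|^2\le\frac8{41}\theta\eta a\,\Phi(X^+)\le\frac\theta2\cdot\frac{\eta a}{2(1+\eta)}\Phi(X^+).\tag{11}$$

*The rate.* We claim that $F(\bar X)\le f_*+\epsilon\Delta$. This is clear if $F(X_t)\le f_*$ for some $1\le t\le T$. Otherwise, for all these $t$,
$$L_t\ge F(X_t)-f_*+\frac{\eta a}{2(1+\eta)}\Phi(X_t)\ge\frac{\eta a}{2(1+\eta)}\Phi(X_t)\ge0.$$
Then (10) and (11) give $(1-\theta/2)L_{t+1}\le(1-\theta)L_t$. Since also $L_0\ge0$, we obtain $L_{t+1}\le(1-\theta/2)L_t$ for $0\le t<T$.

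Every multiple of $X_*$ is feasible in (1), so $\langle\nabla f(X_*),X_*\rangle=0$. By A1, $\Delta\ge\frac\alpha2\|X_*\|^2$, and so $L_0\le2\Delta$. Since $2/\theta=8K\rho/k\le R/k$,
$$F(X_T)-f_*\le L_T\le2\Delta e^{-\theta T/2}\le\epsilon\Delta .$$
This proves the claim.

*Rounding.* For $\eta\le1/7$, we have $(1+\eta)^5\le1+7\eta=1+\delta$. Hence $s\ge\rho$ and $\beta\rho/s\le a/(1+\eta)$. By Propositions 3.4 and 2.1(4),
$$f(\hat X)\le f(\bar X)+\frac{\beta\rho}{2s}\Phi(\bar X)\le F(\bar X)\le f_*+\epsilon\Delta.\qquad∎$$

### A.7 Theorem 4.1

We use the following extension theorem [28]. Let values $\varphi(X)$ and vectors $G(X)$ be given on an arbitrary subset of a Euclidean space. Suppose that all $X,Y$ in the subset satisfy
$$\varphi(Y)\ge\varphi(X)+\langle G(X),Y-X\rangle+\tfrac1{2\Lambda}\|G(X)-G(Y)\|^2 .$$
Then some convex function on the whole space, with $\Lambda$-Lipschitz gradient, has these values and gradients.

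Apply this with $\Lambda=12$ after subtracting $\frac{\alpha_0}2\|X\|^2$. The data then extend to an $\alpha_0$-strongly convex, $(12+\alpha_0)$-smooth function, provided that all pairs satisfy
$$\varphi(Y)\ge\varphi(X)+\langle G(X),Y-X\rangle+e(X,Y),\tag{12}$$
where
$$e(X,Y)=\tfrac{\alpha_0}2\|X-Y\|^2+\tfrac1{24}\|G(X)-G(Y)-\alpha_0(X-Y)\|^2 .$$

*The loss.* Let $d=\min\{n,\lfloor\kappa r/13312\rfloor\}$ and $\alpha_0=r/(1024d)$. For small $c$, we have $r\le d\le m$. Since $(12+\alpha_0)/\alpha_0\le\kappa$, a fixed multiple of the extended function lies in $\mathcal F$. We ignore this scaling.

Let the first $d$ columns of $O\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and let the other columns be zero. Independently, let $P$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^d\subseteq\mathbb R^n$. Define
$$f_0(X)=\tfrac12\|X\|^2-\langle O,X\rangle,\qquad X_*=\frac{16d}r\,OP,\qquad\mathcal C=\{X:\langle X,X_*\rangle\le\sqrt d\,\|X\|\}.$$

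Let $\mathcal E$ be the event that $\|O\|^2\le2d$, $r/2\le\|OP\|^2\le2r$ and $\|O\|_2\le3$. The variables $m\|O\|^2$ and $m\|OP\|^2$ are chi-squared with $md$ and $mr$ degrees of freedom, and $\Pr(\|O\|_2>3)\le e^{-m/2}$ [30]. So $\Pr(\mathcal E)\ge1-O(1/m)$. On $\mathcal E$,
$$\langle O,X_*\rangle\ge8d,\qquad\alpha_0\|X_*\|^2\le d/2,\qquad\|X_*\|^2>d .$$
The last inequality shows that $X_*\notin\mathcal C$.

On $\mathcal E$, prescribe the values and gradients of $f_0$ on $\mathcal C$. At $X_*$, prescribe the value $-4d$ and the gradient $0$. We check (12).

For $X,Y\in\mathcal C$, it reduces to $\frac12\ge\frac{\alpha_0}2+\frac{(1-\alpha_0)^2}{24}$, which holds. For $X\in\mathcal C$,
$$e(X,X_*)\le\alpha_0\|X\|^2+\alpha_0\|X_*\|^2+\tfrac18\big(\|X\|^2+\|O\|^2+\alpha_0^2\|X_*\|^2\big)\le\tfrac14\|X\|^2+d .$$
The function $e$ is symmetric, so the two remaining cases follow from
$$\begin{aligned}f_0(X)+\langle X-O,X_*-X\rangle+e(X,X_*)&=-\tfrac12\|X\|^2+\langle X,X_*\rangle-\langle O,X_*\rangle+e(X,X_*)\\&\le-\tfrac14\|X\|^2+\sqrt d\,\|X\|-7d\le-6d\end{aligned}$$
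and
$$f_0(X)-e(X,X_*)\ge\tfrac14\|X\|^2-\|O\|\|X\|-d\ge-3d .$$

We obtain a loss $f$ whose minimizer is $X_*$, of rank at most $r$. It has $f_*=-4d$ and $\Delta=4d$. On $\mathcal C$, it agrees with $f_0$ in value and gradient, and $f_0\ge-\frac12\|O\|^2\ge-d$. So no point of $\mathcal C$ is $\frac12$-accurate.

*The queries stay in $\mathcal C$.* Run the algorithm on $f_0$. Let $X_1,\dots,X_N$ be its query points, and treat its output $X_{N+1}$ as one more query. These points depend only on $O$ and the algorithm's random seed, so they are independent of $P$. Since $\mathcal C$ is a cone containing zero, it suffices to consider the unit matrices $\tilde X_i=X_i/\|X_i\|$ for nonzero $X_i$.

Each query reveals at most $m+1$ linear functionals of the $md$ Gaussian entries of $O$. One of them is $\langle O,X_i\rangle$. Orthonormalize all these functionals in the order in which they are revealed. Given the past, each new one has law $N(0,1/m)$. If $\Pi$ projects onto their final span, then
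$$\mathbb E\|\Pi O\|^2\le(N+1)(m+1)/m\le2(N+1).$$
Also $|\langle O,\tilde X_i\rangle|\le\|\Pi O\|$ for all $i$. By Markov's inequality, except with probability $2048(N+1)/d$,
$$16\langle O,\tilde X_i\rangle\le\sqrt d/2\quad\text{for all }i.\tag{13}$$

Now fix the seed and an $O$ with $\|O\|_2\le3$. Write $P=\sum_{l\le r}u_lu_l^\top$, where $u_1,\dots,u_d$ is a uniformly random orthonormal basis of $\mathbb R^d$. Let $M$ be the leading $d\times d$ block of $O^\top\tilde X_i$. Then $\|M\|\le3$, $\operatorname{tr}M=\langle O,\tilde X_i\rangle$, and
$$\langle\tilde X_i,X_*\rangle=\frac{16d}r\sum_{l\le r}u_l^\top Mu_l .$$
Each $u_l^\top Mu_l$ has mean $\operatorname{tr}M/d$ and variance at most $2\|M\|^2/d^2$. The $d$ variables are exchangeable with a constant sum, so their covariances are nonpositive. Hence $\langle\tilde X_i,X_*\rangle$ has mean $16\langle O,\tilde X_i\rangle$ and variance at most $4608/r$. By Chebyshev's inequality, it exceeds its mean by more than $\sqrt d/2$ with probability at most $18432/d$.

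Combining this with (13), the event $\mathcal E$ holds and all $X_i$ lie in $\mathcal C$, except with probability $O(1/m)+20480(N+1)/d$. This is $O(c)$, because $d\ge\min\{\kappa r,n\}/26624$ and $\min\{\kappa r,n\}\ge1/c$. Choose $c$ so that it is at most $1/4$.

By averaging, some fixed pair $(O,P)$ satisfying $\mathcal E$ has all $X_i\in\mathcal C$ with probability at least $3/4$ over the seed. For those seeds, the runs on $f$ and $f_0$ coincide, and the output is not $\frac12$-accurate. ∎

### A.8 Proposition 4.2

Let $D=T+2$. Let $\lambda_1,\dots,\lambda_D$ be the extremal points on $[\alpha,\beta]$ of the shifted Chebyshev polynomial of degree $T+1$. Lagrange interpolation gives coefficients $c_l$ with $q(0)=\sum_lc_lq(\lambda_l)$ whenever $\deg q\le T+1$. Their signs alternate. Applying the identity to the Chebyshev polynomial therefore gives
$$\Theta:=\sum_l|c_l|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{T+1}.$$

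Let $A=\sum_l\lambda_lP_l$ on $\mathbb R^m$, where every eigenspace has dimension at least $8D^2$. Choose $b$ with $\|P_lb\|^2=\lambda_l|c_l|$. For a uniformly random orthogonal matrix $U$, put
$$g(x)=\tfrac12(Ux)^\top A(Ux)-b^\top Ux,\qquad f(X)=g(Xe_1)+\tfrac\alpha2\|X(I-e_1e_1^\top)\|^2 .$$
Then $f\in\mathcal F$, its minimizer has rank one, and $\Delta=\Theta/2$.

Let $x_1,\dots,x_T$ be the first columns of the queries, and let $x_{T+1}$ be that of the output. Reveal $U$ only as it is used: first $U^\top b$, and then $Ux_i$ and $U^\top(AUx_i)$ in turn. At each stage, $U$ is known on a subspace $\mathcal V$ and is conditionally a uniform isometry from $\mathcal V^\perp$ to $(U\mathcal V)^\perp$. We can thus generate $Ux_i$ so that it lies in $U\mathcal V+\operatorname{span}(z_i)$, where the $z_i$ are independent standard Gaussian vectors.

The subspace $\mathcal Z=\operatorname{span}\{P_lz_i:l\le D,\ i\le T+1\}$ is invariant under $A$. By induction, $Ux_{T+1}\in p(A)b+\mathcal Z$ for some polynomial $p$ of degree at most $T$.

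Let $\Pi$ project onto $\mathcal Z^\perp$; it commutes with each $P_l$. The part of $\mathcal Z$ in each eigenspace is a uniformly random subspace of dimension $T+1$. By Markov's inequality and a union bound, $\|\Pi P_lb\|^2\ge\frac12\|P_lb\|^2$ for all $l$ with probability at least $3/4$. On this event, with $q(\lambda)=1-\lambda p(\lambda)$,
$$f(\hat X)-f_*\ge\frac12\sum_l\frac{q(\lambda_l)^2}{\lambda_l}\|\Pi P_lb\|^2\ge\frac14\sum_l|c_l|q(\lambda_l)^2\ge\frac1{4\Theta}=\frac\Delta{2\Theta^2}.$$
The last inequality uses $q(0)=1$ and Cauchy–Schwarz. Averaging fixes $U$. ∎

### A.9 Proposition 4.3

Let $\zeta=\delta/(6\kappa)$, and scale so that $\beta=1+\zeta$. Then $\alpha=(1+\zeta)/\kappa\le1$, since $1/\kappa\le1-\delta$. Let $O$ be the $m\times n$ matrix with ones on the diagonal and zeros elsewhere. Let $P$ be a uniformly random rank-$r$ projection on $\mathbb R^n$, and put $D=OP/\sqrt r$. Define
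$$\ell(X)=\langle X,D\rangle-\zeta\|X\|,\qquad f_0(X)=\tfrac12\|X\|^2-\langle O,X\rangle,\qquad f=f_0-\tfrac{1-\alpha}2\ell_+^2 .$$

Where $\ell>0$, we have $\|\nabla\ell\|^2=1-2\zeta\langle X,D\rangle/\|X\|+\zeta^2\le1$ and $-\zeta I\preceq\ell\,\nabla^2\ell\preceq0$. The Hessian of $f$ there lies between $\alpha I$ and $\beta I$. The function $f$ is continuously differentiable, and on each line the set $\{\ell>0\}$ is an interval because $\ell$ is concave. Hence $f\in\mathcal F$.

For $u\ge0$,
$$f(uD)\le\tfrac12(\alpha+2\zeta)u^2-u\sqrt r\le\frac{1+\delta/2}{2\kappa}u^2-u\sqrt r .$$
So $f_*\le-(1-\delta/2)\kappa r/2$. If $\operatorname{rank}(X)\le s$ and $\ell(X)\le0$, then $f(X)\ge-s/2\ge-(1-\delta)\kappa r/2$. Such an $X$ is not $\frac\delta2$-accurate, since $f(0)=0$ and $(1-\delta/2)^2>1-\delta$.

Fix a unit matrix $X$. Then $\langle X,D\rangle\le\|XP\|$, and $\|XP\|^2$ is a convex combination of variables $\|Pv\|^2$ with $\|v\|=1$. The product of $\|Pv\|^2$ and an independent $\chi_n^2$ variable has law $\chi_r^2$. Two applications of Jensen's inequality give
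$$\mathbb Ee^{n\|XP\|^2/4}\le\mathbb Ee^{\chi_r^2/4}=2^{r/2}.$$
As $n\ge3r/\zeta^2$, it follows that $\Pr(\ell(X)>0)\le2^{r/2}e^{-\zeta^2n/4}\le e^{-\zeta^2n/8}$.

The run of the algorithm on $f_0$ is independent of $P$. Except with probability $(N+1)e^{-\zeta^2n/8}$, all its queries and its output satisfy $\ell\le0$. In that case, the run on $f$ is identical and fails. Averaging fixes $P$. ∎

### A.10 Corollary 5.1

Run Algorithm 1 on $f(X)=g(\operatorname{diag}X)$ with $k=\lfloor5r\sqrt{\kappa/\delta}\rfloor$. Replace the power method by selecting the $k$ diagonal entries of $B_t$ that are largest in absolute value, or all entries if $k\ge n$. This choice satisfies (5).

Take all singular vectors to be signed coordinate vectors. Every iterate is then diagonal, and its rank is its number of nonzero entries. Let $X_*$ be the diagonal matrix of a best $r$-sparse vector. The proof of Theorem 3.5 uses A1 only at the iterates, the output, $0$ and $X_*$. It uses the optimality of $X_*$ only among its multiples. So the proof applies unchanged. ∎

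## References

[1] Q. Yao, J. T. Kwok, T. Wang, and T.-Y. Liu, "Large-scale low-rank matrix learning with nonconvex regularizers," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2019; arXiv:1708.00146.

[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, 2010.

[3] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NIPS*, 2014.

[4] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," *Inf. Inference*, 2020.

[5] S. Shalev-Shwartz, A. Gonen, and O. Shamir, "Large-scale convex minimization with a low-rank constraint," *ICML*, 2011.

[6] K. Axiotis and M. Sviridenko, "Local search algorithms for rank-constrained convex optimization," *ICLR*, 2021.

[7] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," *ICML*, 2022; arXiv:2204.08274.

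[8] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls," *NIPS*, 2017.

[9] D. Garber, "First-order sparse convex optimization: Better rates with sparse updates," arXiv:2506.19075, 2025.

[10] R. Khanna and A. Kyrillidis, "IHT dies hard: Provable accelerated iterative hard thresholding," *AISTATS*, 2018.

[11] H. Li and Z. Lin, "Provable accelerated gradient method for nonconvex low rank optimization," *Mach. Learn.*, 2020.

[12] D. Garber, "On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems," arXiv:1902.01644, 2019.

[13] Q. Lin and L. Xiao, "An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization," *Comput. Optim. Appl.*, 2015.

[14] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," *SIAM J. Optim.*, 2016.

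[15] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.

[16] V. Larsson and C. Olsson, "Convex low rank approximation," *Int. J. Comput. Vis.*, 2016.

[17] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," *NIPS*, 2012.

[18] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on $k$-support and cluster norms," *J. Mach. Learn. Res.*, 2016.

[19] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[20] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NIPS*, 2015.

[21] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[22] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

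[23] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[24] A. Bakshi and S. Narayanan, "Krylov methods are (nearly) optimal for low-rank approximation," *FOCS*, 2023.

[25] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[26] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[27] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[28] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces," *J. Funct. Anal.*, 2018.

[29] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.

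[30] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
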